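# From Resets to Online Learning of Action Models: An Optimal Reduction for Finite Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns its action model online cannot undo its experiments. In fully observable STRIPS domains, the OLAM algorithm nevertheless obtains a model that is exact from the state where it stops. We give a general reduction that yields guarantees of this kind. Consider any class of $N$ candidate environments that contains the true one, possibly with probabilistic effects, hidden state and noisy sensors. Suppose that, from every history, a learner allowed to restart episodes from that history can learn the model with $T$ actions and error $1/3$. We prove that a model exact from the final history can then be learned along a single trajectory, with error $\delta$ and $O(T\log(N/\delta))$ expected actions. Variants cover arbitrary learning tasks and adversarial nondeterminism. The factor $\log N$ is optimal up to a constant, even for STRIPS domains with one hidden atom and no dead ends. These bounds count actions rather than computation: if one-way functions exist, resets cannot always be removed in polynomial time.

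## Introduction

Learning an action model requires informative plan traces. They are easiest to collect when the environment can be reset, because the learner can then try different plans from the same situation and repeat a plan until sensor noise averages out. An agent acting in the world usually cannot do this. Each experiment changes the situation that it was meant to examine.

Lamanna et al. (2021) found a guarantee that survives this difficulty. Their algorithm OLAM never resets, and it returns a model that is *correct* and *integral* from its final state: from there, the model allows exactly the valid plans. Their result leaves two questions open. First, it relies on deterministic STRIPS operators and on full, noiseless observation. When the agent cannot tell which state it is in, it is unclear whether the guarantee can be attained at a reasonable cost. Second, nothing relates the number of executed actions to the number that the best way of generating traces would need.

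In this paper, we answer both questions by a reduction. Let the true environment be one of $N$ known candidates. Assume that from every history some learner with resets succeeds within $T$ actions. Our algorithm, REHEARSE, runs that learner in simulation against a mixture of the candidates, and executes one randomly chosen episode for real. If the simulation is faithful, the simulated learner's conclusions can be trusted. If it is not, the real episode improves the mixture, and the total improvement is bounded by $\log N$.

We prove the following results, all with guarantees from the final history.

- Exact learning takes $O(T\log(N/\delta))$ expected actions with error $\delta$, if the learner with resets has error at most $1/3$ on every consistent candidate (Theorem 1).
- Any task that is solvable with resets and error $\eta$ is solvable online with error $2\eta+\delta$ and $O(T\log N/\delta)$ expected actions (Theorem 2).
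- Under adversarial nondeterminism, a deterministic and error-free exact learner with resets yields an error-free online learner that takes at most $4T\ln N$ actions (Theorem 3).
- There are STRIPS classes that need $\Omega(T\log N)$ actions (Theorem 4). If one-way functions exist, there are classes that are learnable in polynomial time with resets but not without them (Theorem 5).

The upper bounds assume no reversibility, mixing or bound on the number of states. For lifted STRIPS models with a known initial state and known sensors, $\log N$ is at most proportional to the number of lifted atoms, whatever the number of objects. As an application, we learn STRIPS models with boundedly many preconditions through sensors that are noisy and that alter the state.

## Related work

Offline methods learn from supplied traces, under full observability (Aineto and Scala 2024) or with little information about states (Aineto, Jiménez Celorrio, and Onaindia 2019; Gösgens, Jansen, and Geffner 2025, 2026). Among online methods, Walsh and Littman (2008) bound the mistakes made with bounded preconditions or with a teacher. Jewett, Solow, and Saisubramanian (2026) use uncertainty to guide exploration for conditional and quantified effects. Our result is not tied to a model language, and it takes the learner with resets as a black box.

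The comparison between experiments on one copy of a machine and on many copies goes back to Moore (1956). Identification from the final state is the *residual identification* of Trakhtenbrot and Barzdin (1973). Rivest and Schapire (1993) remove resets from the learning of strongly connected deterministic automata. They use counterexamples, and their bounds are polynomial in the number of states or in the diversity. Groz et al. (2015) replace counterexamples by a known characterization set, whose size appears in the exponent. For arbitrary classes of $N$ environments without resets, Lattimore, Hutter, and Sunehag (2013) show that the sample complexity of acting near-optimally is essentially linear in $N$ in the worst case. For the tasks studied here, we show that giving up resets accounts for only a factor $\log N$.

Our proofs build on known ideas. Simulating a learner on majority answers is standard in query learning (Hegedüs 1995). Running an algorithm on a reference model and averaging its decisions is the lower-bound device in the theory of the decision-estimation coefficient, whose upper bounds also pay $\log N$ for estimation (Foster et al. 2021; Foster, Golowich, and Han 2023). Lemma 1(b) is a one-sided form of Hellinger subadditivity (Jayram 2009; Foster et al. 2021), and square roots of likelihoods are a known way to weight models (Zhang 2006). What we add is a reduction for a process that never restarts, its stopping arguments, and the matching lower bound. We know of no earlier general reduction of this kind.

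## Problem

Let $\mathcal A$ and $\mathcal Z$ be finite sets of ground actions and observations. A *history* is a finite sequence of action-observation pairs. We write $hu$ for concatenation and $|u|$ for the number of actions in $u$.

**Definition 1** (Environment). An environment $e$ assigns a distribution over $\mathcal Z$ to every history and action. We write $e(u\mid h)$ for the probability of the observations in $u$ when its actions are executed after $h$, and $e(h)$ for the probability of $h$ from the start. History $h$ is *possible* in $e$ if $e(h)>0$. The function $u\mapsto e(u\mid h)$ is the *behaviour* of $e$ from $h$.

The agent knows a set $\mathcal E$ of $N\ge2$ *candidates*, which contains the true environment $e^*$. A planning domain, its constants, an initial state and a sensor model define one candidate. For lifted STRIPS, let $n$ be the number of ground atoms, and let $m$ be the sum over operators of the number of atoms on their parameters. With known sensors, $N\le 6^m2^n$. If the initial state is also known, $N\le 6^m$.

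A *plan* $\pi$ is a finite tree of actions that branches on observations. Its *outcomes* are its root-to-leaf histories. We write $e_h^\pi$ for the distribution of the outcome when $\pi$ is executed in $e$ after $h$.

**Definition 2** (Task). A task specifies a set of right answers for every candidate $e$ and history $h$. It is an *identification task* if there is a single right answer $\lambda(e,h)$, called the label, and labels are persistent: $\lambda(e,h)=\lambda(e',h)$ implies $\lambda(e,hu)=\lambda(e',hu)$ whenever $hu$ is possible in both.

In *exact learning*, the label is the behaviour from $h$. In the fully observable setting of OLAM, a model with the right behaviour from the final history is correct and integral from the final state. Any fixed property of a candidate, such as its action schemas, is also a persistent label. Tasks that need not be identification tasks include returning an approximate model or a near-optimal policy.

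**Definition 3** (Reset learner). A reset learner at $h$ is a randomized procedure that runs *episodes*. In each episode it chooses a plan $\pi$, using its coins and the earlier outcomes, and receives a fresh sample from $e_h^\pi$. After any episode it may halt with an answer. If the last outcome is $u$, the answer is judged at $hu$. Its *error* on $e$ is the probability of a wrong answer. It has *budget* $T\ge1$ if it executes at most $T$ actions in total, whatever the outcomes.

An episode may be empty, which lets the learner reset before it answers. Only the last episode needs to be empty, so we assume at most $K=T+1$ episodes. An *online learner* follows a single trajectory, and its answer is judged at its final history.

With deterministic dynamics and a fixed initial state, a reset restores the state. In general it redraws the hidden state given $h$, as in episodic reinforcement learning. It does not restore a saved random hidden state, as a local simulator can (cf. Mhammedi, Foster, and Rakhlin 2024). No reduction exists for that stronger reset. Indeed, suppose that each step draws a hidden bit $r$, and that two actions show $r$ and $r\oplus b$. A saved state reveals the unknown bit $b$, while a trajectory reveals nothing.

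## Learning algorithm

REHEARSE receives a reset learner $A_h$ with budget $T$ for each history $h$. It simulates episodes with the mixture

$$\xi_h^\pi=\sum_{e\in\mathcal E}w_h(e)\,e_h^\pi,\qquad w_h(e)=\frac{\sqrt{e(h)}}{\sum_{e'}\sqrt{e'(h)}}.$$

**Algorithm 1** REHEARSE

```
1: h ← empty history
2: while the stopping rule has not fired do
3:    draw i uniformly from {1,…,K}; start a fresh copy of A_h
4:    for j = 1,…,i−1, as long as the copy has not halted, do
5:       π ← next plan of the copy
6:       give the copy a fresh sample from ξ_h^π
7:    if the copy has not halted then
8:       π ← next plan of the copy
9:       u ← EXECUTE(π); give u to the copy
10:      h ← hu
```

An iteration of the outer loop is a *round*. Only line 9 acts in the environment. We use two stopping rules, with a parameter $\delta\in(0,1)$.

- **Rule I**, for identification tasks. Before each round, check whether the candidates with some label have total weight at least $1-\delta/N$. If so, return that label.
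- **Rule II**, for arbitrary tasks. If the copy halts on receiving the real outcome at line 9, return its answer with probability $\gamma=\delta/(36\ln N)$.

## Termination, correctness and integrity

Fix a history $h$ that is possible in $e^*$. A *rehearsal* is a complete run of $A_h$ in which every outcome is sampled from the mixture. Let $Q$ be its law. Let $\pi_1,\dots,\pi_K$ and $u_1,\dots,u_K$ be its plans and outcomes, padded with empty ones after it halts. The plan executed in a round is distributed as $\pi_i$ for a uniform $i$.

Let $P_e$ be the law of a run of $A_h$ on candidate $e$. We omit the subscript $h$ from distributions and define

$$d(p,q)=1-\sum_u\sqrt{p(u)q(u)}=\tfrac12\|\sqrt p-\sqrt q\|_2^2,\qquad S_e=\mathbb E_Q\sum_{i=1}^K d(\xi^{\pi_i},e^{\pi_i}).$$

We write $S$ for $S_{e^*}$. It measures how unfaithful the rehearsal is.

**Lemma 1.** *Let $h$ be possible in $e$.*

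*(a) Let each function $g_i$, with values in $[0,1]$, be determined by the coins and by $u_1,\dots,u_{i-1}$. For $f\in\{e,\xi\}$, put $G(f)=\mathbb E_Q\sum_i\sum_u f^{\pi_i}(u)g_i(u)$. Then $|\sqrt{G(e)}-\sqrt{G(\xi)}|\le\sqrt{2S_e}$.*

*(b) For every event $F$ about runs, $\sqrt{Q(F)}\le\sqrt{P_e(F)}+\sqrt{2S_e}$.*

*Proof.* The quantity $\sqrt{G(f)}$ is the $L^2$ norm of $\sqrt{f^{\pi_i}(u)g_i(u)}$, so (a) is the triangle inequality.

For (b), let $X_i=\sqrt{e^{\pi_i}(u_i)/\xi^{\pi_i}(u_i)}$, $Z_i=X_1\cdots X_i$ and $d_i=d(\xi^{\pi_i},e^{\pi_i})$. Under $Q$, given the past, $\mathbb EX_i=1-d_i$ and $\mathbb EX_i^2\le1$. Let $\varphi(z)=\max(1-z,0)^2$. For $0\le z\le1$,

$$\mathbb E\varphi(zX_i)\le\mathbb E(1-zX_i)^2\le(1-z)^2+2zd_i\le\varphi(z)+2d_i.$$

For $z>1$ we have $\varphi(zX_i)\le\varphi(X_i)$, so the final bound follows from the case $z=1$. Summing over episodes gives $\mathbb E_Q\varphi(Z_K)\le2S_e$.

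Since $Z_K^2$ is the likelihood ratio, $\mathbb E_Q[Z_K^2\mathbf 1_F]\le P_e(F)$. Now apply the triangle inequality in $L^2(Q)$ to $\mathbf 1_F\le Z_K\mathbf 1_F+\sqrt{\varphi(Z_K)}$. □

Define the potential

$$\Phi(h)=\sum_e\sqrt{e(h)/e^*(h)}=1/w_h(e^*).$$

It starts at $N$ and is always at least $1$. Let $R$ be the number of rounds played, and let $S_t$ be the value of $S$ in round $t$.

**Lemma 2.** *If a round leads from $h$ to $h'$, then $\mathbb E\Phi(h')\le(1-S/K)\Phi(h)$. Under either stopping rule,*

$$\mathbb E\sum_{t\le R}S_t\le K\ln N,\tag{1}$$

*and the expected number of executed actions is at most $2\,\mathbb ER+4T\ln N$.*

*Proof.* If plan $\pi$ is executed, concavity of the square root gives

$$\mathbb E\Phi(hu)=\Phi(h)\sum_u\sum_e w_h(e)\sqrt{e(u\mid h)\,e^*(u\mid h)}\le\Phi(h)\bigl(1-d(\xi^\pi,e^{*\pi})\bigr).$$

Averaging over $\pi$ proves the first claim. By Jensen's inequality, $\mathbb E\ln\Phi(h')\le\ln\Phi(h)-S/K$. Summing over rounds and using $\ln\Phi\ge0$ gives (1).

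Apply Lemma 1(a) with $g_i(u)=|u|/T$. The budget gives $G(\xi)\le1$, so $G(e^*)\le2+4S$. A round therefore executes $TG(e^*)/K\le2+4TS/K$ actions in expectation. Sum over rounds and use (1). □

For an identification task, call $e$ a *rival* at $h$ if $h$ is possible in $e$ and $\lambda(e,h)\ne\lambda(e^*,h)$. A rival can disappear in two ways. Observations may discredit it, or an outcome $u$ may *merge* it with the truth, meaning that $\lambda(e,hu)=\lambda(e^*,hu)$. The following quantities count both kinds of progress:

$$\ell_e(\pi)=1-\sum_{u\text{ not merging}}\sqrt{e^\pi(u)\,e^{*\pi}(u)},\qquad\Lambda_e=\mathbb E_Q\sum_i\ell_e(\pi_i).$$

**Lemma 3.** *If $e$ is a rival and $A_h$ has error at most $1/3$ on both $e$ and $e^*$, then $\max(S,\Lambda_e)>1/400$.*

*Proof.* Suppose otherwise, and put $z=1/\sqrt{200}$. Then $\sqrt{2S}\le z$ and $\sqrt{2\Lambda_e}\le z$. Since $d(e^\pi,e^{*\pi})\le\ell_e(\pi)$, the triangle inequality gives $\sqrt{2S_e}\le2z$.

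By Lemma 1(b), the answer of the rehearsal is wrong for $e^*$ with probability at most $(1/\sqrt3+z)^2$. It is wrong for $e$ with probability at most $(1/\sqrt3+2z)^2$. If it is right for both, then the last outcome is merging.

Let $\mu$ be the probability of a merging outcome under $e^{*\pi}$. By the Cauchy–Schwarz inequality, $\ell_e(\pi)\ge1-\sqrt{1-\mu}\ge\mu/2$. Apply Lemma 1(a) to the indicator of merging. We have $G(e^*)\le2\Lambda_e\le z^2$, and hence $G(\xi)\le4z^2$. This bounds the probability that the rehearsal contains a merging outcome.

The three events cover all rehearsals. However,

$$(1/\sqrt3+z)^2+(1/\sqrt3+2z)^2+4z^2<0.96,$$

which is a contradiction. □

**Theorem 1** (Identification). *Consider an identification task, such as exact learning. Suppose that every $A_h$ has budget $T$ and error at most $1/3$ on each candidate in which $h$ is possible. Then REHEARSE with Rule I terminates almost surely, has error at most $\delta$, and executes $O(T\log(N/\delta))$ actions in expectation. If all candidates are deterministic, its error is zero.*

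*Proof.* If the returned label is wrong, then $w_h(e^*)\le\delta/N$, so $\Phi(h)\ge N/\delta$. By Lemma 2, $\Phi$ is a nonnegative supermartingale starting at $N$. By Ville's inequality, it reaches $N/\delta$ with probability at most $\delta$. For deterministic candidates, $\Phi$ counts the consistent ones and never exceeds $N$.

For termination, define

$$\Gamma(h)=\sum_{e\text{ rival at }h}\sqrt{e(h)/e^*(h)}.$$

By persistence, a candidate that is not a rival never becomes one. Hence, for a round from $h$ to $h'$,

$$\mathbb E\Gamma(h')=\sum_{e\text{ rival at }h}\sqrt{e(h)/e^*(h)}\,(1-\Lambda_e/K).$$

Neither $\Phi$ nor $\Gamma$ increases in expectation. If $S>1/400$, Lemma 2 contracts $\Phi$ by the factor $1-1/(400K)$. Otherwise Lemma 3 gives $\Lambda_e>1/400$ for every rival, and $\Gamma$ contracts by that factor. In both cases the Cauchy–Schwarz inequality gives

$$\mathbb E\sqrt{\Phi(h')\Gamma(h')}\le\exp\!\Bigl(-\frac1{800K}\Bigr)\sqrt{\Phi(h)\Gamma(h)}.\tag{2}$$

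Initially $\sqrt{\Phi\Gamma}\le N$. While Rule I has not fired, the rivals have total weight $\Gamma/\Phi>\delta/N$, so $\sqrt{\Phi\Gamma}>\sqrt{\delta/N}$. Markov's inequality yields

$$\Pr(R>t)\le N^{3/2}\delta^{-1/2}\exp(-t/(800K)).$$

Thus $\mathbb ER=O(K\log(N/\delta))$, and Lemma 2 bounds the number of actions. □

Comparing labels can be expensive, and it can be avoided. One can play $\lceil800K\ln(N/\delta)\rceil$ rounds and return the label of a most likely candidate. A wrong answer then implies $\Gamma\ge1$, which by (2) has probability at most $\delta$.

**Theorem 2** (Arbitrary tasks). *Consider any task. Suppose that every $A_h$ has budget $T$, and has error at most $\eta$ on $e^*$ whenever $h$ is possible in $e^*$. Then REHEARSE with Rule II terminates almost surely, has error at most $2\eta+\delta$, and executes $O(T\log N/\delta)$ actions in expectation.*

*Proof.* Fix a round and put $\sigma=\sqrt{2S}$. Let $q$ be $G(e^*)$ for the indicator that the copy halts at episode $i$ on outcome $u$. Let $b$ be $G(e^*)$ for the indicator that it halts there with an answer that is wrong for $e^*$ at $hu$. The round returns an answer with probability $\gamma q/K$, and a wrong answer with probability $\gamma b/K$.

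The corresponding values of $G(\xi)$ are $1$ and $Q(\text{wrong})$. Lemma 1 therefore gives $1\le\sqrt q+\sigma$ and

$$\sqrt b\le\sqrt{Q(\text{wrong})}+\sigma\le\sqrt\eta+2\sigma\le\sqrt{\eta q}+3\sigma.$$

Squaring, we obtain $1\le2q+4S$ and $b\le2\eta q+36S$.

The algorithm returns at most once, so $\mathbb E\sum_{t\le R}\gamma q_t/K\le1$. Together with (1), the first inequality gives $\mathbb ER\le2K/\gamma+4K\ln N$. The second bounds the error by $2\eta+36\gamma\ln N=2\eta+\delta$. Lemma 2 completes the proof. □

The factor $1/\delta$ cannot be replaced by a logarithm here. Take a single action. Let $e_0$ always show $0$, and let $e_j$, for $1\le j<N$, show $1$ only at step $j$. The task is to predict the next observation, which takes one action and one reset. An online learner with error $\delta$ stops on $e_0$ after exactly $t<N-1$ actions with answer $0$ with probability at most $\delta$, since it would err on $e_{t+1}$. For $\delta\le1/4$ it therefore needs $\Omega(\min(N,1/\delta))$ expected actions.

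We next drop probabilities. A *nondeterministic* environment allows a nonempty set of observations after each history and action, and an adversary chooses among them. Its behaviour from $h$ is the set of possible continuations of $h$.

**Theorem 3** (Nondeterminism). *Consider $N$ nondeterministic candidates. Suppose that at every history there is a deterministic reset learner for exact learning, with budget $T$, that is right for every consistent candidate and all allowed outcomes. Then a deterministic online learner always returns the behaviour from its final history, after at most $4T\ln N$ actions.*

*Proof.* Let $V$ be the set of distinct behaviours from $h$ of the consistent candidates, and let $v=|V|$. If $v=1$, stop. Otherwise let $\mathrm{lost}(u)$ count the members of $V$ that do not contain $u$.

Simulate $A_h$. When it proposes a plan, look for an outcome $u$ on which it does not halt and such that $\mathrm{lost}(u)\le v|u|/(4T)$. If there is one, give it to $A_h$ and continue. Within $K$ episodes we reach a plan that has no such outcome. Execute this plan, let $u$ be the real outcome, and let $v'$ be the new number of behaviours.

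If $A_h$ does not halt on $u$, then $v'\le v-\mathrm{lost}(u)<v(1-|u|/(4T))$.

Suppose instead that it halts with answer $y$. The simulated outcomes have total length at most $T$, so at most $v/4$ members of $V$ exclude one of them. Every other member that contains $u$ has behaviour $y$ after $u$, because $A_h$ is always right. Hence $v'\le1+v/4\le3v/4\le v(1-|u|/(4T))$.

In both cases $v'<v$ and $\ln v'\le\ln v-|u|/(4T)$. Repeating this step proves the bound. □

## Lower bounds

The factor $\log N$ is necessary in a setting that differs from that of OLAM by one hidden atom.

**Theorem 4** (Optimality). *For all integers $L\ge B\ge20$, there are $N=2^B$ propositional STRIPS models of size polynomial in $L$ with the following properties. They have a common known initial state and strongly connected reachable state graphs. The agent observes whether each action succeeds and sees all atoms but one.*

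1. *At every history, exact learning has a deterministic, error-free reset learner with budget $11L$.*
2. *Every online exact learner with error at most $1/3$ on all the models executes more than $LB/80$ actions in expectation on one of them.*

*Proof.* The models are indexed by $x\in\{0,1\}^B$. They use visible variables $\mathit{head},\mathit{cur}\in\{0,\dots,B\}$ and $\mathit{clock}\in\{0,\dots,L\}$, each encoded by one atom per value. There are also visible atoms $\mathit{shown}_1,\dots,\mathit{shown}_B$ and a hidden atom $\mathit{ok}$. Initially the variables are $0$, $\mathit{ok}$ is true, and nothing is shown. A failed action changes nothing.

| Operator | Preconditions | Effects |
|---|---|---|
| type$(j,b)$ | $\mathit{cur}=j-1$ | $\mathit{cur}:=j$; $\mathit{clock}:=0$; delete $\mathit{ok}$ if $b\ne x_j$ |
| wait$(c)$ | $\mathit{clock}=c-1$ | $\mathit{clock}:=c$ |
| clear$(i)$ | $\mathit{head}=i$ | $\mathit{cur}:=i$; $\mathit{clock}:=0$; add $\mathit{ok}$ |
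| commit$(i,j)$, $i<j$ | $\mathit{head}=i$; $\mathit{cur}=j$; $\mathit{clock}=\lceil L/\kappa\rceil$; $\mathit{ok}$ | $\mathit{head}:=i'$; $\mathit{cur}:=i'$; $\mathit{clock}:=0$; add $\mathit{shown}_l$ for $i<l\le i'$ with $x_l=1$ |
| rewind | $\mathit{head}=B$ | restore the initial state |

Here $\kappa=j-i$ and $i'=\min(j+\kappa,B)$. Once $x$ is fixed, all effects are unconditional. The atom $\mathit{ok}$ is true exactly when the bits typed since $\mathit{cur}$ last equalled $\mathit{head}$ agree with $x$. So a right guess of the next $\kappa$ bits reveals up to $2\kappa$ bits, and also moves the head past them. From any reachable state, one can move the head to $B$ and rewind. This gives strong connectivity.

*With resets.* Let the head be at $i$, so that $x_1,\dots,x_i$ are known. If $i=B$, the learner can answer. Otherwise each episode clears, types $\kappa$ bits, waits and commits. At most two episodes with $\kappa=1$ reveal the next two bits, or the only remaining one. Episodes with $\kappa=2,4,8,\dots$ then retype the known bits and double their number, until $x$ is known. An episode costs $2+\kappa+\lceil L/\kappa\rceil\le4\kappa+L/\kappa$ actions. The total is at most $8B+3L\le11L$.

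*Without resets.* Fix the learner's coins. Cut it off after $M=LB/40$ actions, or when the head first reaches $B$. Call $x$ *won* if, by then, the head has reached $B$ or the learner has answered correctly.

Each resulting history belongs to at most one won $x$. Indeed, the history shows the bits up to the head. Two strings that differ beyond the head have different behaviours, as one sees by typing and committing the rest of one of them. It therefore suffices to count histories.

A *trial* is an attempted commit whose visible preconditions hold, and which is the first such attempt since the last successful type. At every other step the observation is determined by the history. In particular, a further attempt with true visible preconditions must fail, because the preceding trial failed and $\mathit{ok}$ is still false. A trial of length $\kappa$ is preceded by at least $L/\kappa$ waits since the last successful type. These waits are disjoint for different trials, so

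$$\sum_{\text{trials}}1/\kappa\le M/L.$$

Now run the learner against an artificial responder. At a trial, it reports success with probability $2^{-\kappa/2}$ and then draws the $r=i'-j\le\kappa$ extra bits uniformly. At other steps it gives the determined observation. A particular success has probability

$$2^{-\kappa/2-r}\ge2^{-3(\kappa+r)/4},$$

and the values $\kappa+r$ of the successes sum to at most $B$. A failure has probability $1-2^{-\kappa/2}\ge\exp(-3/\kappa)$, since

$$-\ln(1-2^{-\kappa/2})\le\frac1{2^{\kappa/2}-1}\le\frac3\kappa.$$

Each history produced by some $x$ thus has probability at least $2^{-3B/4}\exp(-3M/L)$ under the responder. These histories are mutually exclusive. Hence the fraction of won strings is at most

$$2^{-B/4}\exp(3B/40)<1/6.$$

If the expected number of actions were at most $LB/80$ for every $x$, the learner would exceed $M$ actions with probability at most $1/2$. Its success probability on a uniform $x$ would then be below $1/2+1/6=2/3$. □

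The next result concerns computation. Its construction adapts a forward-secure generator (Bellare and Yee 2003).

**Theorem 5** (Computation). *If one-way functions exist, there are classes of $2^s$ deterministic environments, simulable in time polynomial in $s$, with the following properties. At every history, a polynomial-time reset learner finds the final state with two actions. No polynomial-time online learner predicts the next observation with non-negligible probability on a uniformly chosen candidate.*

*Proof.* One-way functions yield a pseudorandom generator $\mathcal G:\{0,1\}^s\to\{0,1\}^{2s}$ (Håstad et al. 1999). A candidate is an initial state in $\{0,1\}^s$. In state $\sigma$, write $\mathcal G(\sigma)=(\sigma',r)$. Two actions show $r$ and $r\oplus\sigma'$, respectively, and both lead to $\sigma'$. A reset learner executes both, and the exclusive-or of their observations is its final state.

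For an online learner, let hybrid $t$ replace the first $t$ outputs of $\mathcal G$ by fresh uniform strings. In that hybrid, the state after $t$ steps is uniform and independent of the observations so far. Consecutive hybrids are therefore computationally indistinguishable. After polynomially many hybrids, all observations, including the one to be predicted, are independent and uniform. The prediction then succeeds with probability $2^{-s}$. □

An NP oracle removes this obstacle for deterministic candidates that have short descriptions and polynomial-time simulators. In that case $w_h$ is uniform on the consistent descriptions. Witnesses of an NP relation can be sampled uniformly in expected polynomial time with an NP oracle (Bellare, Goldreich, and Petrank 2000). So each round takes expected polynomial time with the oracle, provided that $A_h$ runs in polynomial time.

## Learning with noisy and destructive sensors

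Consider an unknown lifted STRIPS model over known predicates, operators and constants, with an unknown initial state. As in OLAM, operators are grounded with distinct constants. The agent sees whether an action succeeds, and failure changes nothing.

The state itself is never shown. For each ground atom there is a *probe*, which reports the value of the atom, flipped independently with a known probability $\nu\le1/3$. The probe then changes the state by an arbitrary known function. Thus the agent cannot, in general, read two atoms of one state or read one atom twice.

**Corollary 1.** *Suppose that each of the $o$ operators has at most $k$ preconditions. Suppose also that a bound $\Delta\ge1$ is known such that, from any reachable state, every state reachable from it is reachable within $\Delta$ actions, counting probes. Put $J=o(m+1)^k+2m$. Then exact online learning with error $\delta$ takes*

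$$O\bigl(\Delta\,nJ\log(nJ)\,(m+n+\log(1/\delta))\bigr)$$

*expected actions.*

*Proof.* Take as candidates the models and initial states that satisfy the assumptions. We give a reset learner at an arbitrary history, whose hidden state is $s$.

To *read* the state after an action sequence, replay the sequence and probe one atom. Do this $\rho=O(\log(nJ))$ times per atom and take majorities. By Hoeffding's inequality, $J+1$ readings are all right with probability at least $2/3$. Assume that they are, and start by reading $s$.

For each operator, maintain its possible precondition sets of size at most $k$. For each of its lifted atoms, maintain the possible roles among add, delete and neither. Look for a sequence of at most $\Delta+1$ actions from $s$ on which all combinations of the remaining choices predict the same results and states, except at the last action, where they disagree. Read the state after this sequence.

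If the combinations disagreed on success, the observed result eliminates a precondition set. Otherwise the reading eliminates a role, since each ground atom corresponds to at most one lifted atom of the action. The true choices are never eliminated, so there are at most $J$ iterations. We impose this limit also when a reading is wrong.

At the end, all combinations agree with the true model on every state reachable from $s$. Otherwise, take a shortest true path to a disagreement, append the disputed action, and cut the sequence at its first disagreement. This would allow another iteration. The learner resets and returns the behaviour from $s$ of any remaining combination.

Its budget is $T=(J+1)n\rho(\Delta+2)$. Apply Theorem 1 with $N\le6^m2^n$. □

## Conclusions

The final-state guarantee of OLAM does not depend on STRIPS or on full observability. For every finite class of environments, it can be obtained online whenever it can be obtained with resets from each history. At constant error, the price in actions is a factor $O(\log N)$, and this factor is optimal. The generation of informative traces can therefore be designed with resets, and the reduction turns the design into an online one.

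The guarantee refers to the final history, so it does not keep the agent out of dead ends. With deterministic dynamics and a strongly connected state graph, it covers the whole reachable domain. Theorem 5 leaves a natural problem open: to determine which planning languages allow resets to be removed in polynomial time.
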